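# Minimax Policy Evaluation on Hard Problems through Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study temporal-difference (TD) learning with possibly infinite-dimensional features, from one trajectory of length $n$. In practice each transition is replayed many times, but existing theory does not say whether this can change the rate of convergence. We show that it can, and determine when. Under source, capacity and embedding conditions that allow the value function to lie outside the feature space, we identify the minimax rate jointly in the sample size, the horizon and the mixing time, up to a logarithmic factor in one term. Averaged multi-step TD with uniform replay attains this rate without projection or explicit regularization. On hard problems, the number of updates per transition must grow as a power of $n$. With stable step-sizes, no prioritization of the replay can lower that power.

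## 1 Introduction

Temporal-difference learning [2] is the basic method for estimating the value of a policy. It is usually combined with experience replay [3], in which transitions are stored and used repeatedly. The number of updates per transition is called the *replay ratio*, and it strongly affects sample efficiency in experiments [4, 5].

Theory explains little of this. In finite dimension, TD already converges at rate $1/n$ without replay. In infinite dimension, the known rates for TD [6] are slower than those of estimators that solve a linear system [7, 8], whose optimality is established for targets in the feature space. This leaves two questions. Can TD attain the minimax rate of non-parametric policy evaluation? If so, how much replay does it need?

We answer both with an idea that Pillaud-Vivien, Rudi and Bach [1] developed for least-squares regression. They control a multi-pass recursion in several norms at once. An embedding condition then carries the bounds from the sample to the population, at a resolution much finer than $1/n$.

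The answer depends on two groups of quantities, defined in Section 2:

- (a) Three exponents describe the features and the target. They are the eigenvalue decay $\alpha>1$, the regularity $r\in(0,1/2]$ of the value function, and the embedding exponent $\mu\in[1/\alpha,1]$.
- (b) Two time scales describe the process. They are the horizon $H=1/(1-\beta)$, where $\beta$ is the discount factor, and the mixing time $\tau$.

We prove that for $n\ge\tau$ the minimax squared error is

$$
\Big(\frac{\min\{H,\tau\}^2}{n}\Big)^{\frac{2r\alpha}{2r\alpha+1}}+\Big(\frac{\tau}{n}\Big)^{\frac{2r}{\mu}}+\frac{H^2}{n}, \tag{1}
$$

up to constants and a logarithmic factor in the second term, and that TD with replay attains it. A horizon longer than the mixing time thus costs only a parametric term.

Following [1], we call a problem *hard* when $2r\alpha+1<\alpha$. The table gives the dependence on $n$, without logarithms. Replay improves the exponent exactly when the problem is hard and $\mu<1$.

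| Regime | TD with $O(n)$ updates | TD with replay (minimax) | Optimal replay ratio |
|---|---|---|---|
| $2r\alpha+1\ge\alpha$ | $n^{-2r\alpha/(2r\alpha+1)}$ | $n^{-2r\alpha/(2r\alpha+1)}$ | $1$ suffices |
| $\mu\alpha<2r\alpha+1<\alpha$ | $n^{-2r}$ | $n^{-2r\alpha/(2r\alpha+1)}$ | $n^{\alpha/(2r\alpha+1)-1}$ |
| $2r\alpha+1\le\mu\alpha$ | $n^{-2r}$ | $n^{-2r/\mu}$ | $n^{1/\mu-1}$ |

## 2 Policy evaluation from one trajectory

We observe states and rewards $x_1,y_1,\dots,x_n,y_n$. Given the history up to $x_i$, the law of $(y_i,x_{i+1})$ depends only on $x_i$. The states form a Markov chain with kernel $P$ and invariant law $\rho$, and $\mathbb E y_1^2<\infty$. The goal is to estimate

$$V^*(x)=\mathbb E\Big[\sum_{j\ge0}\beta^jy_{1+j}\,\Big|\,x_1=x\Big]$$

in the norm $\|\cdot\|_\rho$ of $L^2(\rho)$. We write $V^\circ=V^*-\int V^*d\rho$.

The feature map $\Phi$ takes values in a separable Hilbert space. Our algorithm is unchanged if a fixed vector is added to $\Phi$, so the analysis assumes $\int\Phi\,d\rho=0$. Let $\Sigma=\int\Phi\otimes\Phi\,d\rho$. For a positive operator $S$, write $S[v]=\langle v,Sv\rangle$ and $\mathcal N_S(\lambda)=\operatorname{tr}S(S+\lambda)^{-1}$.

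### 2.1 Main assumptions

**(A1)** *The chain starts from $x_1\sim\rho$, and $\|P^\tau(x,\cdot)-P^\tau(x',\cdot)\|_{\rm TV}\le1/16$ for all $x,x'$.*

Reversibility is not required. Let $\varrho_k$ be the smallest $\varrho\ge0$ such that $\operatorname{Cov}(f(x_1),f(x_{1+k}))\le\varrho\operatorname{Var}f(x_1)$ for all $f\in L^2(\rho)$. The operator $f\mapsto P^\tau f-\int f\,d\rho$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation, $\varrho_\tau\le1/2$.

**(A2)** *Almost surely, $\|\Phi(x_i)\|\le1$ and the Bellman noise $\varepsilon_i=y_i+\beta V^*(x_{i+1})-V^*(x_i)$ satisfies $|\varepsilon_i|\le\sigma$.*

By the Bellman equation, the $\varepsilon_i$ are martingale differences. Neither $V^*$ nor the rewards need to be bounded.

**(A3)** *For some $\kappa\ge1$ and all $\lambda\in(0,1]$, almost surely $\|(\Sigma+\lambda)^{-1/2}\Phi(x)\|^2\le\kappa\lambda^{-\mu}$.*

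This follows from the embedding condition of [1, 19, 20]. It always holds with $\mu=1$.

**(A4)** *For all $\lambda\in(0,1]$, $\mathcal N_\Sigma(\lambda)\le Q\lambda^{-1/\alpha}$.*

This capacity condition holds with $Q=\operatorname{tr}\Sigma^{1/\alpha}$. Taking expectations in (A3) gives it with exponent $\mu$, which is why we take $\mu\ge1/\alpha$.

**(A5)** *For all $\lambda\in(0,1]$, $\ \min_\theta\big\{\|V^\circ-\langle\theta,\Phi\rangle\|_\rho^2+\lambda\|\theta\|^2\big\}\le B^2\lambda^{2r}$.*

This follows from the usual source condition of order $r\le1/2$. For $r=1/2$ the centered value function belongs to the model, and for smaller $r$ it need not. Taking $\lambda=1$ shows that $\|V^\circ\|_\rho^2\le2B^2$. The mean of $V^*$ is unrestricted.

The letter $C$ and the symbol $\lesssim$ refer to universal constants. The notations $O$, $\Theta$ and $\Omega$ may hide $r,\alpha,\mu,B,\sigma,Q,\kappa$. They hide $H$ and $\tau$ only in statements about the exponent of $n$.

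### 2.2 Related work

**Least-squares TD.** Regularized non-parametric LSTD was studied in [9]. Duan, Wang and Wainwright [7] proved matching upper and lower bounds for kernel LSTD with independent transitions. For $r=1/2$, their rate in our normalization is $(H^2/n)^{\alpha/(\alpha+1)}$. Duan and Wainwright [8] treat multi-step versions on one trajectory. These two works estimate a projected fixed point that lies in the feature space. We estimate $V^*$ itself for all $r\le1/2$, and replace $H$ by $\min\{H,\tau\}$ in the leading term.

**TD without replay.** The finite-dimensional theory is developed in [10, 11, 12], among other works. Berthier, Kobeissi and Bach [6] analyze regularized kernel TD and obtain $n^{-2r/(2r+1)}$ up to logarithms, without a capacity condition. Our exponent is strictly larger for all $r$, $\alpha>1$ and $\mu$.

**Dirichlet forms and centering.** The link between TD and the Dirichlet form of the chain is due to Ollivier [14] and to Liu and Olshevsky [13]. The latter also showed, in finite dimension, that estimating the mean of $V^*$ separately moves the horizon to a lower-order term; see also [24]. We use both ideas.

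**Replay.** Uniform sampling from a batch is analyzed as a fast LSTD solver in [15], and finite-time bounds for TD with a buffer appear in [16]. For regression with Markovian data, replay can improve the dependence on the mixing time [17]. These results are parametric. To our knowledge, no earlier work shows that replay changes the exponent of $n$ for TD.

## 3 Averaged TD with experience replay

The algorithm has a lookahead $k$, a step-size $\gamma$ and a number of updates $t$. The case $k=1$ is TD(0).

- **Buffer.** Read indices modulo $n$, which adds one artificial transition from $x_n$ to $x_1$. Let $\bar y$ and $\bar\Phi$ be the empirical means of the rewards and features. Set
$$z_i=\Phi(x_i)-\bar\Phi,\qquad Y_i=\sum_{j=0}^{k-1}\beta^j(y_{i+j}-\bar y).$$
- **Iteration.** Start from $\theta_0=0$. For $u=1,\dots,t$, draw $i$ uniformly from $\{1,\dots,n\}$ and set
$$\theta_u=\theta_{u-1}+\gamma\big(Y_i+\beta^k\langle\theta_{u-1},z_{i+k}\rangle-\langle\theta_{u-1},z_i\rangle\big)z_i. \tag{2}$$
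- **Output.** With $\bar\theta=\frac1t\sum_{u=0}^{t-1}\theta_u$, return $\hat V=H\bar y+\langle\bar\theta,\Phi-\bar\Phi\rangle$.

### 3.1 Convergence rate and optimal replay ratio

Fix any $h\ge(1-\beta^k\varrho_k)^{-1}$, and put $K=\sum_{j<k}\beta^j$ and $L=hK$. Two choices are of interest:

- For $k=1$, we can always take $h=L=H$.
- For $k=\min\{\tau,\lceil H\rceil\}$, we have $\beta^k\varrho_k\le1/2$. We can then take $h=2$, which gives $L\le2\min\{H,\tau\}$.

**Theorem 1.** *Assume (A1)–(A5). Let $n\ge3$, $1\le k\le\tau$ and $\gamma\le2^{-11}/h$. Suppose that $\lambda=h/(\gamma t)$ satisfies*

$$\lambda\le1\qquad\text{and}\qquad n\ge C_0\,\kappa\,\tau h\,\lambda^{-\mu}\log^2n, \tag{3}$$

*where $C_0$ depends only on $r$ and $\mu$. Then*

$$
\mathbb E\|\hat V-V^*\|_\rho^2\lesssim B^2h^{1-2r}\lambda^{2r}+\sigma^2L^2Q\lambda^{-1/\alpha}\Big(\frac1n+\frac{h^{1/\alpha}}t\Big)+\frac{(\sigma^2+B^2)(H^2+L^2)}n .
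$$

**Corollary 1.** *Take $k=\min\{\tau,\lceil H\rceil\}$, $T=\min\{H,\tau\}$ and*

$$
\lambda=\max\Big\{\Big(\frac{T^2}n\Big)^{\frac\alpha{2r\alpha+1}},\Big(\frac{2C_0\kappa\tau\log^2n}n\Big)^{\frac1\mu}\Big\},\qquad t=\max\{n,\lceil2^{13}/\lambda\rceil\},\qquad\gamma=\frac2{\lambda t}.
$$

*If $\lambda>1$, use $\bar\theta=0$. Then*

$$
\mathbb E\|\hat V-V^*\|_\rho^2=O\Big(\Big(\frac{T^2}n\Big)^{\frac{2r\alpha}{2r\alpha+1}}+\Big(\frac{\tau\log^2n}n\Big)^{\frac{2r}\mu}+\frac{H^2}n\Big).
$$

**Sketch of proof.** We follow the plan of [1], which builds on [21]. Given the trajectory, (2) is a stochastic approximation with independent samples. We bound its error both on the buffer and in the norm of the feature space. Assumption (A3) turns this pair of bounds into a population bound for $\lambda$ almost as small as $n^{-1/\mu}$, whereas $n$ updates only reach $\lambda\approx1/n$.

Three steps need new arguments.

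- (a) The mean TD operator is not self-adjoint and does not commute with the covariance, so the spectral calculus of [1] is unavailable. We recover the effective dimension by applying one energy inequality in two ways to the adjoint recursion (Appendix A.3).
- (b) We bound the approximation error through the Dirichlet form, with no uniform bound on the iterates. This gives the factor $h^{1-2r}$ and allows unbounded value functions.
- (c) We use (A3) to show that the buffer satisfies a Poincaré inequality on the model, down to resolution $\lambda$ (Appendix B.1). It has no useful one on general functions, since it is a cycle of length $n$. This step replaces $H$ by $\min\{H,\tau\}$.

**Improved rates with replay.** For fixed $H$ and $\tau$, the following holds for every $k\le\tau$, including TD(0).

- If $2r\alpha+1\ge\alpha$, then $t=n$ updates give the rate $n^{-2r\alpha/(2r\alpha+1)}$. A logarithmic factor appears only when $2r\alpha+1=\mu\alpha$.
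- If $\mu\alpha<2r\alpha+1<\alpha$, the same rate is reached with a constant step-size and $t=\Theta(n^{\alpha/(2r\alpha+1)})$.
- If $2r\alpha+1\le\mu\alpha$, the rate is $(\log^2n/n)^{2r/\mu}$, with $t=O(n^{1/\mu})$.

Remark 1 in the appendix also improves the rate of [6] for online TD(0) with independent transitions.

## 4 Application to kernel methods and optimality

### 4.1 Non-parametric estimation

The iterates are linear combinations of the $z_i$. The algorithm therefore needs only the kernel $\langle\Phi(x),\Phi(x')\rangle$, and runs in time $O(n^2+nt)$.

**Example 1 (Sobolev spaces).** Let $\rho$ have a density on $[0,1]^d$ that is bounded above and below. Use a Matérn kernel of Sobolev order $m>d/2$, and let $V^*$ have smoothness $s\in(0,m]$. Standard interpolation inequalities give (A3)–(A5) with

$$\alpha=\frac{2m}d,\qquad\mu=\frac d{2m},\qquad r=\frac s{2m}.$$

For large $n$, the leading term in Corollary 1 is $(\min\{H,\tau\}^2/n)^{2s/(2s+d)}$. The problem is hard when $s<m-d/2$.

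For instance, take $d=1$, $m=2$ and a piecewise smooth value function with a jump, so that $\alpha=4$ and $r=1/8$. The exponent of [6] gives $n^{-1/5}$. Theorem 1 gives $n^{-1/4}$ with $n$ updates, and $n^{-1/2}$ with $\Theta(n^2)$ updates.

### 4.2 Lower bounds

The first bound applies to all estimators.

**Theorem 2.** *Fix $r\in(0,1/2]$, $\alpha>1$ and $\mu\in[1/\alpha,1]$. There is $c>0$ with the following property. For all $\beta$, $\tau$, $n\ge\tau$ and every estimator, some problem satisfying (A1)–(A5) with $B=\sigma=Q=\kappa=1$ has expected squared error at least $c$ times (1). This holds even if the estimator knows $P$ and $\Phi$.*

Corollary 1 is thus optimal in every regime, apart from its logarithm. The instances used for the middle term have zero Bellman noise, but their rewards need not be bounded uniformly in $n$.

The second bound concerns the amount of replay. It covers online, cyclic, reversed and prioritized [18] schemes.

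**Theorem 3.** *Fix $\beta$, $k$, $\alpha>1$ and $r\in(0,1/2)$. There are $c>0$ and a problem satisfying (A1)–(A5) with $\mu=1/\alpha$ and $\tau=2k+4$ such that, for each $n>k$, the following holds with probability at least $1/2$.*

*Run (2) for any number $t\ge1$ of updates, with any indices and any step-sizes in $[0,1/2]$, all possibly depending on the data. Then every convex combination $\theta$ of the iterates and every constant $c'$ satisfy*

$$\|c'+\langle\theta,\Phi\rangle-V^*\|_\rho^2\ge c\,t^{-2r}.$$

*For ordinary $k$-step TD, without centering or the artificial transition, the bound holds almost surely.*

A bounded replay ratio therefore gives error $\Omega(n^{-2r})$. Reaching error $O(\lambda^{2r})$ requires $t=\Omega(1/\lambda)$, so on hard problems the replay ratio in Corollary 1 has the optimal order in $n$.

## 5 Conclusion

Uniform replay makes TD minimax optimal for non-parametric policy evaluation. On hard problems with $\mu<1$, a polynomially growing replay ratio is necessary. The theory also suggests a lookahead: the smaller of the horizon and the mixing time.

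Several questions remain. (a) Our tuning uses the problem parameters, and an adaptive stopping rule would be useful. (b) The logarithm in the second term may be removable. (c) For TD(0) the exponent of $n$ is optimal, but we have not shown that the factor $h^{1-2r}$ is necessary. (d) Theorem 3 does not cover momentum, preconditioning or large step-sizes. (e) We have not treated $r>1/2$, off-policy data or control.

---

# Appendix

- Section A proves a bound for TD recursions with independent samples.
- Section B applies it to the buffer and proves Theorem 1 and Corollary 1.
- Sections C and D prove Theorems 2 and 3.

## A A general result for the TD recursion

Let $(z_u,z'_u,\xi_u,a_u)$ be independent copies of $(z,z',\xi,a)$. The vectors $z,z'$ have norm at most $2$ and the same second moment $S$. The scalars satisfy $|\xi|\le s$ and $\mathbb Ea^2<\infty$. For $b\in[0,1]$, define $A_uv=\langle v,z_u-bz_u'\rangle z_u$ and $A=\mathbb EA_u$. From a deterministic $v_0$, consider

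$$v_u=(I-\gamma A_u)v_{u-1}+\gamma(\xi_u+a_u)z_u. \tag{4}$$

A bar denotes the average over $u=0,\dots,t-1$. Put $\ell=1/(\gamma t)$ and

$$\mathcal E(v)=\langle v,Av\rangle=(1-b)S[v]+\tfrac b2\,\mathbb E\langle v,z-z'\rangle^2,\qquad\|v\|_\ell^2=\mathcal E(v)+\ell\|v\|^2.$$

**Proposition 1.** *Suppose that $\nu\ge1$ and $D\ge0$ satisfy, for all $v$,*

$$S[v]\le\nu\|v\|_\ell^2,\qquad\langle\mathbb E(\xi+a)z,v\rangle\le D\|v\|_\ell .$$

*If $\ell\le1$ and $\gamma\le1/(64\nu)$, then*

$$\mathbb E\|\bar v\|_\ell^2\lesssim\ell\|v_0\|^2+D^2+\mathbb Ea^2+\frac{\nu s^2\mathcal N_S(\ell)}t .$$

### A.1 An energy inequality

Expanding the squares and using $b^2\le1$ gives

$$\mathbb E\langle v,z-bz'\rangle^2=\mathbb E\langle v,z'-bz\rangle^2\le2\mathcal E(v). \tag{5}$$

Since $z$ and $z'$ have the same second moment,

$$\langle w,Av\rangle=\mathbb E\langle w,z\rangle\langle v,z-bz'\rangle=\mathbb E\langle v,z'\rangle\langle w,z'-bz\rangle.$$

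By Cauchy–Schwarz,

$$\langle w,Av\rangle^2\le2\min\{S[w]\,\mathcal E(v),\ S[v]\,\mathcal E(w)\}. \tag{6}$$

As $\|z\|\le2$, inequalities (5) and (6) give $\mathbb E\|A_uv\|^2\le8\mathcal E(v)$ and $\|A^*v\|^2\le8\mathcal E(v)$. Also $\mathcal E(v)\le2S[v]$, so $\|v\|_\ell\le3\|v\|$.

**Lemma 1.** *Let $p_u=(I-\gamma M_u)p_{u-1}+\gamma\chi_u$, with $p_0$ deterministic and $(M_u,\chi_u)$ i.i.d. Assume that, for all $v$,*

$$\mathbb E\langle v,M_uv\rangle=\mathcal E(v),\qquad\mathbb E\|M_uv\|^2\le8\mathcal E(v),\qquad\langle\mathbb E\chi_u,v\rangle\le D\|v\|_\ell,$$

*and that $\mathbb E\|\chi_u-\mathbb E\chi_u\|^2\le\eta^2$. If $\gamma\le1/64$ and $\ell\le1$, then*

$$\frac1t\sum_{u<t}\mathbb E\|p_u\|_\ell^2\le4\big(\ell\|p_0\|^2+3D^2+\eta^2\big).$$

*Proof.* Taking $v=\mathbb E\chi_u$ gives $\|\mathbb E\chi_u\|\le3D$. Conditionally on $p_{u-1}=p$,

$$
\begin{aligned}
\mathbb E\|p_u\|^2&\le\|p\|^2-2\gamma\mathcal E(p)+\gamma\big(\tfrac12\|p\|_\ell^2+2D^2\big)+\gamma^2\big(16\mathcal E(p)+18D^2+2\eta^2\big)\\
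&\le\big(1+\tfrac1{2t}\big)\|p\|^2-\gamma\mathcal E(p)+\gamma(3D^2+\eta^2).
\end{aligned}
$$

Let $W=\|p_0\|^2+\gamma t(3D^2+\eta^2)$. Iterating gives $\mathbb E\|p_u\|^2\le2W$ for $u\le t$. Summing then gives $\gamma\sum_{u<t}\mathbb E\,\mathcal E(p_u)\le2W$. The average in the statement is therefore at most $4\ell W$. ∎

By linearity, $v_u=p_u+q_u$, where

$$
\begin{aligned}
p_u&=(I-\gamma A_u)p_{u-1}+\gamma(a_uz_u+\mathbb E\xi z),&p_0&=v_0,\\
q_u&=(I-\gamma A_u)q_{u-1}+\gamma\zeta_u,\quad\zeta_u=\xi_uz_u-\mathbb E\xi z,&q_0&=0.
\end{aligned}
$$

Lemma 1 with $\eta^2=4\mathbb Ea^2$, together with convexity, bounds $\mathbb E\|\bar p\|_\ell^2$ by the first three terms of Proposition 1. It remains to bound $\bar q$.

### A.2 Reduction to a semi-stochastic recursion

We begin with a crude covariance bound, as is done for least squares in [23].

**Lemma 2.** *For $u\le t$, we have $q_u=(I-\gamma A)q_{u-1}+\gamma\zeta'_u$, where the $\zeta_u'$ are martingale differences with $\mathbb E\,\zeta'_u\otimes\zeta'_u\preceq3s^2S$.*

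*Proof.* The vector $q_{u-1}$ is centered and independent of $(A_u,\zeta_u)$, so the cross terms below vanish. Moreover $\mathbb E\,\zeta_u\otimes\zeta_u\preceq s^2S$ and $\mathbb E\|A_u^*w\|^2\le16S[w]$.

Suppose that $\mathbb E\,q_{u-1}\otimes q_{u-1}\preceq cI$ for some $c\ge\gamma\nu s^2$. Then

$$
\begin{aligned}
\mathbb E\langle w,q_u\rangle^2&\le c\big(\|w\|^2-2\gamma\mathcal E(w)+16\gamma^2S[w]\big)+\gamma^2s^2S[w]\\
&\le c\big(\|w\|^2-2\gamma\mathcal E(w)+2\gamma\|w\|_\ell^2\big)=c\big(1+\tfrac2t\big)\|w\|^2 .
\end{aligned}
$$

By induction, $\mathbb E\,q_u\otimes q_u\preceq e^2\gamma\nu s^2I\preceq(s^2/8)I$ for $u\le t$. Set $\zeta'_u=\zeta_u+(A-A_u)q_{u-1}$. Then

$$\mathbb E\langle w,\zeta'_u\rangle^2\le s^2S[w]+\tfrac{s^2}8\,\mathbb E\|A_u^*w\|^2\le3s^2S[w].\qquad∎$$

### A.3 The variance in the norm of the feature space

The next lemma plays the role of the case $u=0$ of Proposition 1 in [1], without any commutation between $A$ and $S$.

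**Lemma 3.** *For $u\le t$, $\ \ell\,\mathbb E\|q_u\|^2\le300\,\nu s^2\mathcal N_S(\ell)/t$.*

*Proof.* Fix a unit vector $w$ and let $w_j=(I-\gamma A^*)^jw$. By Lemma 2,

$$\mathbb E\langle w,q_u\rangle^2\le3\gamma^2s^2\sum_{j<t}S[w_j].$$

We bound this sum in two ways.

First, apply Lemma 1 to $(w_j)$, with $M_j=A^*$ and $\chi_j=0$. Since $S[\cdot]\le\nu\|\cdot\|_\ell^2$, this gives $\frac1t\sum_{j<t}S[w_j]\le4\nu\ell$.

Second, the differences $d_j=w_j-w$ satisfy

$$d_j=(I-\gamma A^*)d_{j-1}-\gamma A^*w,\qquad d_0=0.$$

By (6), Lemma 1 applies with $D^2=2S[w]$ and $\eta=0$. It gives $\frac1t\sum_{j<t}\|d_j\|_\ell^2\le24S[w]$. Since $S[w_j]\le2S[w]+2\nu\|d_j\|_\ell^2$, we obtain $\frac1t\sum_{j<t}S[w_j]\le50\nu S[w]$.

Together, the two bounds give

$$\mathbb E\langle w,q_u\rangle^2\le150\,\gamma^2t\,\nu s^2\min\{\ell,S[w]\}.$$

Sum over an orthonormal eigenbasis of $S$, using $\min\{\ell,x\}\le2\ell x/(x+\ell)$ and $\gamma t\ell=1$. ∎

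### A.4 Final steps of the proof

Summing the recursion of Lemma 2 gives the averaging identity of [22],

$$A\bar q=-\ell q_t+Z,\qquad Z=\frac1t\sum_{u=1}^t\zeta_u'.$$

Hence $\|\bar q\|_\ell^2=\ell\langle\bar q,\bar q-q_t\rangle+\langle\bar q,Z\rangle$. Since $(S+\ell)[v]\le2\nu\|v\|_\ell^2$, it follows that

$$\|\bar q\|_\ell\le\sqrt\ell\,\|\bar q-q_t\|+\sqrt{2\nu}\,\|(S+\ell)^{-1/2}Z\|.$$

Lemma 3 bounds the second moment of the first term. By Lemma 2, $\mathbb E\|(S+\ell)^{-1/2}Z\|^2\le3s^2\mathcal N_S(\ell)/t$. Thus $\mathbb E\|\bar q\|_\ell^2\lesssim\nu s^2\mathcal N_S(\ell)/t$, which proves Proposition 1. ∎

**Remark 1 (online TD).** Consider ordinary averaged TD(0) on $n$ independent transitions $(x,y,x')$ with $x\sim\rho$. Assume (A2), (A4) and (A5) for the uncentered $\Phi$ and $V^*$, and let $e$ be the approximation error in (A5) at level $\ell=1/(\gamma n)\le1$.

Proposition 1 applies with $z=\Phi(x)$, $z'=\Phi(x')$, $\xi=\varepsilon$, $a=e(x)-\beta e(x')$ and $\nu=H$. Indeed $\mathbb E\xi z=0$ and $\mathbb E\,a\langle v,z\rangle=\mathbb E\,e(x')\langle v,z'-\beta z\rangle$, so by (5) we may take $D^2=2\|e\|_\rho^2$.

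For $\gamma\le1/(64H)$, the error is therefore $\lesssim HB^2\ell^{2r}+H^2\sigma^2Q\ell^{-1/\alpha}/n$. Optimizing $\gamma$ gives the exponent $\min\{2r,\ 2r\alpha/(2r\alpha+1)\}$.

## B Proof of Theorem 1

Given the trajectory, we use Section A with $(z,z')=(z_i,z_{i+k})$, where $i$ is uniform, and $b=\beta^k$. Because indices are cyclic, $z$ and $z'$ have the same second moment $S$. Set

$$\ell=\frac1{\gamma t}=\frac\lambda h,\qquad G=\Sigma+\lambda,\qquad\hat\Sigma=\frac1n\sum_i\Phi(x_i)\otimes\Phi(x_i)=S+\bar\Phi\otimes\bar\Phi .$$

We write $\mathbb E_n$ and $\|\cdot\|_n$ for the empirical mean and the empirical $L^2$ norm.

### B.1 A Poincaré inequality for the buffer

We use the following special case of the intrinsic-dimension Bernstein inequality ([25, Theorem 7.3.1], and [26] for operators). Let $Z_1,\dots,Z_m$ be i.i.d. positive operators of rank at most two, with $\|\mathbb EZ_1\|\le1$ and $\|Z_1\|\le N$ for some $N\ge1$. Then

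$$\mathbb P\Big(\Big\|\frac1m\sum_jZ_j-\mathbb EZ_1\Big\|>\frac12\Big)\le CN e^{-m/(CN)}. \tag{7}$$

To obtain this form, take the variance bound $N(\mathbb EZ_1+\Pi)$, where $\Pi$ is a rank-one projector. Its norm lies in $[N,2N]$ and its trace is at most $N(2N+1)$.

**Lemma 4.** *Let $Z_i$ be a fixed function of $(x_i,\dots,x_{i+\tau})$ along the true chain, satisfying the bounds above. Let $n/2\le n'\le n$ and $\delta\in(0,1)$. If $n\ge C\tau N\log^2(n/\delta)$, then $\|\frac1{n'}\sum_{i\le n'}Z_i-\mathbb EZ_1\|\le1/2$ with probability at least $1-\delta$.*

*Proof.* We use blocking [27]. Let $J=\lceil\log(2n/\delta)\rceil$, and split the indices into residue classes modulo $(J+1)\tau$. Within a class, successive windows are separated by $J\tau$ steps. By (A1), the windows of a class of size $m$ are within total variation $m16^{-J}$ of independent copies. These errors sum to at most $\delta/2$.

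Each class has size at least $\lfloor n'/((J+1)\tau)\rfloor$, which is a large multiple of $N\log(n/\delta)$. The probabilities in (7) therefore also sum to at most $\delta/2$. Finally, the overall average is a convex combination of the class averages. ∎

**Lemma 5.** *Let $\delta=n^{-(1+3/\mu)/r}$. Under (3), there is an event $\mathcal G$, determined by the trajectory and of probability at least $1-\delta$, on which*

$$\hat\Sigma[v]\le2G[v]\qquad\text{and}\qquad G[v]\le16h\|v\|_\ell^2\qquad\text{for all }v. \tag{8}$$

*Proof.* Write $\Phi_i=\Phi(x_i)$. The first inequality is Lemma 4 applied to $G^{-1/2}(\Phi_i\otimes\Phi_i)G^{-1/2}$, with $N=\kappa\lambda^{-\mu}$.

For the second, define for $i\le n-\tau$

$$X_i=\tfrac{1-b}4(\Phi_i-\Phi_{i+\tau})^{\otimes2}+\tfrac b2(\Phi_i-\Phi_{i+k})^{\otimes2},$$

where $v^{\otimes2}=v\otimes v$. Let $\hat\Gamma$ be their average and $\Gamma=\mathbb EX_1$. We have $\mathbb E_n\langle v,z_i-z_{i+\tau}\rangle^2\le4S[v]$ and $n\ge2\tau$. The formula for $\mathcal E$ thus gives $\mathcal E(v)\ge\hat\Gamma[v]/2$.

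Since $\varrho_\tau\le1/2$,

$$\Gamma\succeq\big(\tfrac{1-b}4+b(1-\varrho_k)\big)\Sigma\succeq\frac\Sigma{4h},\qquad\text{so}\qquad\Gamma+\ell\succeq\frac G{4h}.$$

By (A3), $X_i\preceq2\kappa\lambda^{-\mu}G\preceq8h\kappa\lambda^{-\mu}(\Gamma+\ell)$. Lemma 4, applied to $(\Gamma+\ell)^{-1/2}X_i(\Gamma+\ell)^{-1/2}$, gives $\hat\Gamma\succeq(\Gamma-\ell)/2$. Therefore

$$\|v\|_\ell^2\ge\tfrac14(\Gamma+\ell)[v]\ge\frac{G[v]}{16h}.$$

For $C_0$ large enough, each of the two applications fails with probability at most $\delta/2$. ∎

On $\mathcal G$, Proposition 1 thus applies with $\nu=32h$.

### B.2 Decomposition of the error

Let $\theta^\circ$ be the minimizer in (A5) at level $\ell$, and let $e=V^\circ-\langle\theta^\circ,\Phi\rangle$. By stationarity,

$$\mathbb E\|e\|_n^2+\ell\|\theta^\circ\|^2\le B^2\ell^{2r}. \tag{9}$$

Let $x_+$ be the true successor of $x_n$, and put $\Delta=\beta(V^*(x_1)-V^*(x_+))$. Then $\mathbb E\Delta^2\lesssim B^2$. The artificial transition has Bellman residual $\varepsilon_n+\Delta$. Telescoping along the buffer gives

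$$\sum_{j<k}\beta^jy_{i+j}+bV^*(x_{i+k})-V^*(x_i)=\xi_i+w_i.$$

Here

$$\xi_i=\sum_{j<k,\ i+j\le n}\beta^j\varepsilon_{i+j},\qquad w_i=\mathbf 1_{i>n-k}\ \beta^{n-i}\Big(\Delta+\sum_{l=1}^{i+k-1-n}\beta^l\varepsilon_l\Big).$$

We have $|\xi_i|\le K\sigma$. For each fixed $j\ge0$, the terms $\varepsilon_{i+j}\Phi(x_i)$ with $i+j\le n$ are martingale differences, and so are the $\varepsilon_{i+j}$. Orthogonality in $i$ and Minkowski's inequality in $j$ give the first two bounds below. The third follows from the orthogonality of the $\varepsilon_l$:

$$
\mathbb E\|G^{-1/2}\mathbb E_n\xi\Phi\|^2\le\frac{K^2\sigma^2\mathcal N_\Sigma(\lambda)}n,\qquad\mathbb E(\mathbb E_n\xi)^2\le\frac{K^2\sigma^2}n,\qquad\mathbb E\|w\|_n^2\lesssim\frac{K^2(\sigma^2+B^2)}n. \tag{10}
$$

Put $a_i=e(x_i)-be(x_{i+k})+w_i$. The residual $Y_i+b\langle\theta^\circ,z_{i+k}\rangle-\langle\theta^\circ,z_i\rangle$ has empirical mean zero, and differs from $\xi_i+a_i$ by a constant. Hence $v_u=\theta_u-\theta^\circ$ satisfies (4) with the scalars $\xi_i-\mathbb E_n\xi$ and $a_i-\mathbb E_na$. We may take $s=2K\sigma$, and we have $\|a\|_n^2\lesssim\|e\|_n^2+\|w\|_n^2$.

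Summing the one-step residuals around the buffer gives $H\bar y-\mathbb E_nV^*=\frac Hn(\sum_i\varepsilon_i+\Delta)$. Therefore

$$\hat V-V^*=\frac Hn\Big(\sum_i\varepsilon_i+\Delta\Big)-(e-\mathbb E_ne)+\langle\bar v,\Phi-\bar\Phi\rangle. \tag{11}$$

The first two terms have expected squared norm $\lesssim H^2(\sigma^2+B^2)/n+B^2\ell^{2r}$. We bound the third separately on $\mathcal G$ and on its complement.

### B.3 The main term

Since $\mathbb E_nz=0$, centering the scalars does not change the mean forcing term $g=\mathbb E_n(\xi+a)z$. A cyclic shift of the index and (5) give

$$\mathbb E_n\big[(e(x_i)-be(x_{i+k}))\langle v,z_i\rangle\big]=\mathbb E_n\big[e(x_{i+k})\langle v,z_{i+k}-bz_i\rangle\big]\le\|e\|_n\sqrt{2\mathcal E(v)}.$$

The rest of $\langle g,v\rangle$ is at most

$$\|G^{-1/2}\mathbb E_n\xi\Phi\|\sqrt{G[v]}+\big(|\mathbb E_n\xi|+\|w\|_n\big)\sqrt{\hat\Sigma[v]}.$$

By (8), on $\mathcal G$ we can therefore take

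$$D^2\lesssim\|e\|_n^2+h\big(\|G^{-1/2}\mathbb E_n\xi\Phi\|^2+(\mathbb E_n\xi)^2+\|w\|_n^2\big).$$

Also by (8),

$$\|\langle\bar v,\Phi-\bar\Phi\rangle\|_\rho^2=\Sigma[\bar v]+\langle\bar v,\bar\Phi\rangle^2\le3G[\bar v]\le48h\|\bar v\|_\ell^2 .$$

The map $X\mapsto\mathcal N_X(\ell)$ is increasing and concave, so $\mathbb E\,\mathcal N_S(\ell)\le\mathcal N_\Sigma(\ell)$. Apply Proposition 1 given the trajectory, and take expectations using (9) and (10). With $L=hK$, we obtain

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\|\langle\bar v,\Phi-\bar\Phi\rangle\|_\rho^2\big]\lesssim hB^2\ell^{2r}+L^2\sigma^2\Big(\frac{\mathcal N_\Sigma(\lambda)}n+\frac{\mathcal N_\Sigma(\ell)}t\Big)+\frac{L^2(\sigma^2+B^2)}n .
$$

By (A4) and $\ell=\lambda/h$, this is within the bound of Theorem 1.

### B.4 The complementary event

For every trajectory, the expectation over the replay satisfies

$$\mathbb E\|(I-\gamma A_u)v\|^2\le\|v\|^2-(2\gamma-8\gamma^2)\mathcal E(v)\le\|v\|^2.$$

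Minkowski's inequality in (4) then gives, conditionally on the trajectory,

$$
\begin{aligned}
\mathbb E\|\bar v\|^2&\lesssim\|\theta^\circ\|^2+\ell^{-2}\big(K^2\sigma^2+\|a\|_n^2\big)\\
&\lesssim\ell^{-3}\big(L^2\sigma^2+B^2+\|V^\circ\|_n^2+V^\circ(x_1)^2+V^\circ(x_+)^2\big).
\end{aligned}
$$

The second line uses $|e|\le|V^\circ|+\|\theta^\circ\|$ and $\|\theta^\circ\|^2\le B^2/\ell$.

By (A5) at level $\sqrt\delta$, we can write $V^\circ=f_1+f_2$ with $\|f_1\|_\infty^2\le B^2\delta^{r-1/2}$ and $\|f_2\|_\rho^2\le B^2\delta^r$. Hence $\mathbb E[\mathbf 1_{\mathcal G^c}V^\circ(x)^2]\le4B^2\delta^r$ for each state $x$ of the trajectory.

Condition (3) implies $\ell\ge n^{-1/\mu}$, so $\ell^{-3}\delta^r\le1/n$. Since $\|\Phi-\bar\Phi\|\le2$, the third term of (11) contributes $\lesssim L^2(\sigma^2+B^2)/n$ on $\mathcal G^c$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Suppose $\lambda\le1$. The stated parameters satisfy the hypotheses of Theorem 1 with $h=2$. Moreover $t\ge n$, $L\le2T$ and $T^2\lambda^{-1/\alpha}/n\le\lambda^{2r}$. The error is thus $O(\lambda^{2r}+H^2/n)$.

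If $\lambda>1$, use (11) with $\theta^\circ=\bar\theta=0$. The error is then $O(1+H^2/n)$, which is within the same bound. ∎

## C Proof of Theorem 2

It suffices to obtain each term of (1) separately. All three constructions use the chain that redraws its state from $\rho$ with probability $p=\min\{1,3/\tau\}$, and otherwise stays in place. Since $(1-p)^\tau\le1/16$, it satisfies (A1).

We use three facts.

- (i) Suppose that $\Sigma=\lambda_0I$ and $V^\circ=\langle\theta,\Phi\rangle$, with $\|V^\circ\|_\rho\le\lambda_0^r$. Comparing with $0$ and with $\theta$, the minimum in (A5) is at most $\lambda_0^{2r}\min\{1,\lambda/\lambda_0\}\le\lambda^{2r}$.
- (ii) Two laws on $\{\pm1/2\}$ with means $\pm m$, where $|m|\le1/8$, have Kullback–Leibler divergence at most $18m^2$.
- (iii) Assouad's lemma [28, Theorem 2.12]: suppose that laws indexed by $\omega\in\{\pm1\}^N$ have divergence at most $1$ whenever the indices differ in one coordinate. Then every estimator of $\omega$ has worst-case expected Hamming error at least $N/C$.

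**Third term.** Take one state, $\Phi=0$, and rewards in $\{\pm1/2\}$ with mean $\omega/(8\sqrt n)$, where $\omega=\pm1$. Then $V^*=\omega H/(8\sqrt n)$ and $V^\circ=0$. Facts (ii) and (iii), with $N=1$, give error at least $H^2/(Cn)$.

**First term.** Let $T=\min\{H,\tau\}$. If $n<T^2$, this term is at most $H^2/n$, so assume $n\ge T^2$. Put

$$N=\big\lceil(5n/T^2)^{1/(2r\alpha+1)}\big\rceil,\qquad\lambda_0=N^{-\alpha},\qquad a=\lambda_0^r/8 .$$

Let $\rho$ be uniform on $\{1,\dots,N\}\times\{\pm\}$, and let $\Phi(j,\pm)=\pm\sqrt{N\lambda_0}\,e_j\in\mathbb R^N$. Then $\|\Phi\|\le1$ and $\Sigma=\lambda_0I$. The left-hand sides of (A3) and (A4) both equal

$$\frac{N\lambda_0}{\lambda_0+\lambda}\le\lambda^{-1/\alpha}\le\lambda^{-\mu}.$$

For $\omega\in\{\pm1\}^N$, let $V_\omega(j,\pm)=\pm a\omega_j$. Given the states, draw independent rewards in $\{\pm1/2\}$ with means $\eta V_\omega(x_i)$, where

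$$\eta=1-\beta(1-p)\le\min\{1,4/T\}.$$

Since $PV_\omega=(1-p)V_\omega$, the value function is $V_\omega$. Moreover $|\varepsilon_i|\le1$, and (A5) holds by (i).

The law of the states does not depend on $\omega$. By (ii), neighboring hypotheses have divergence at most $18(n/N)\eta^2a^2\le1$. Estimate $\omega_j$ by the sign of $\hat V(j,+)-\hat V(j,-)$. Each wrong sign adds at least $a^2/N$ to the squared error. By (iii), the error is at least

$$a^2/C=\Omega\big((T^2/n)^{2r\alpha/(2r\alpha+1)}\big).$$

**Second term.** Take the states $\{0,+,-\}$ with $\rho(\pm)=\pi/2$, where $\pi=\tau/(8n)$. Put $\lambda_0=\pi^{1/\mu}$. Let $\Phi$ and $V_\omega$ vanish at $0$, and set

$$\Phi(\pm)=\pm\sqrt{\lambda_0/\pi},\qquad V_\omega(\pm)=\pm\,\omega\lambda_0^r/\sqrt\pi,\qquad\omega=\pm1.$$

Define the rewards by $y_i=V_\omega(x_i)-\beta V_\omega(x_{i+1})$. Then $V^*=V_\omega$ and $\varepsilon_i=0$.

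Here $\Sigma=\lambda_0$ is a scalar, so (A4) holds, and (A5) holds by (i). Assumption (A3) follows from

$$\frac{\lambda_0}{\pi(\lambda_0+\lambda)}\le\frac{\lambda_0^\mu}{\pi}\,\lambda^{-\mu}=\lambda^{-\mu}.$$

The first $n+1$ states all equal $0$ with probability at least $1-\pi(1+np)\ge1/2$. On this event, the two hypotheses produce the same data. Since $\|V_1-V_{-1}\|_\rho=2\lambda_0^r$, one of them has error at least $\lambda_0^{2r}/2=\Omega((\tau/n)^{2r/\mu})$. ∎

## D Proof of Theorem 3

In this section, constants may depend on $k,r,\alpha$.

**Construction.** For $s\in[0,1]$, define

$$\Psi(s)=c_\alpha\big(j^{-\alpha/2}\cos2\pi js\big)_{j\ge1},\qquad f(s)=\sum_{l\ge0}2^{-lr\alpha}\cos(2\pi2^ls),$$

where $c_\alpha\le1$ is chosen so that $\|\Psi\|\le1$. For $\lambda\in(0,1]$, truncate $f$ at frequency $\lambda^{-1/\alpha}$. Since $0<r<1/2$, summing geometric series gives a vector $\theta^\lambda$ with

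$$\|f-\langle\theta^\lambda,\Psi\rangle\|_\infty^2+\lambda\|\theta^\lambda\|^2=O(\lambda^{2r}). \tag{12}$$

The chain has active states $(s,\pm)$ and null states $o,o_1,\dots,o_k$. From $o$ it moves, with probability $p=1/(4(k+2))$, to $(s,+)$ with $s$ uniform. Otherwise it stays at $o$. All other moves are deterministic:

$$(s,+)\to(s,-)\to o_1\to\dots\to o_k\to o.$$

Set $\Phi(s,\pm)=\pm\Psi(s)$ and $V(s,\pm)=\pm f(s)$, and let both vanish on null states. The rewards are $y_i=V(x_i)-\beta V(x_{i+1})$. Thus $V^*=V$ and $\varepsilon_i=0$.

From any state, the chain is at $o$ after $k+2$ steps with probability at least $(1-p)^{k+2}\ge3/4$. This gives (A1) with $\tau=2k+4$. The features are centered, and $\Sigma$ is diagonal with entries $\Theta(j^{-\alpha})$. As the cosines are bounded, (A3) and (A4) hold with $\mu=1/\alpha$. Assumption (A5) follows from (12).

**Form of the updates.** Each state of the trajectory is active with probability at most $2p$. With probability at least $1/2$, the $k+2$ states $x_1,x_{n-k+1},\dots,x_n,x_+$ are therefore all null. On this event, active states occur in complete pairs, so $\bar\Phi=0$ and $\bar y=0$. The artificial transition then affects only indices with $z_i=0$.

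An update at a null state does nothing. The $k$-th successor of an active state is null, except that $(s,+)$ leads to $(s,-)$ when $k=1$. Every other update thus has the form

$$\theta\leftarrow\theta+\gamma'\big(f(s)-\langle\theta,\Psi(s)\rangle\big)\Psi(s),\qquad\gamma'\in\{\gamma,(1+\beta)\gamma\}\subset[0,1].$$

For ordinary TD, this holds on every trajectory.

**Growth of the norm.** Take $\lambda=1/t$. Write $v=\theta-\theta^\lambda$, $q=\langle v,\Psi(s)\rangle$ and $a=f(s)-\langle\theta^\lambda,\Psi(s)\rangle$. One update increases $\|v\|^2$ by at most

$$2\gamma'(a-q)q+\gamma'(a-q)^2=\gamma'(a^2-q^2)\le a^2 .$$

By (12), all iterates satisfy $\|\theta\|\le C_1t^{1/2-r}$ for a constant $C_1$, whatever the order of the updates. So do their convex combinations.

**Conclusion.** Let $J$ be the smallest power of two with $J^\alpha\ge C_2t$, where $C_2\ge1$ is chosen so that $C_1C_2^{r-1/2}\le1/2$. The coefficient of $\cos2\pi Js$ in $f$ is $J^{-r\alpha}$. In $c'+\langle\theta,\Psi(s)\rangle$, its absolute value is at most

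$$J^{-\alpha/2}C_1t^{1/2-r}\le\tfrac12J^{-r\alpha}.$$

The states $(s,+)$ have positive stationary mass, depending only on $k$, and $s$ is uniform on them. By Bessel's inequality, the squared error is $\Omega(J^{-2r\alpha})=\Omega(t^{-2r})$. ∎
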